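# Bounded Thresholds in Uniform Approximation on the Whole Space by a Step or Unscaled Sigmoid Function: Sharp Errors in Even Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Ito (1991) approximated rapidly decreasing continuous functions uniformly on $\mathbf R^n$ by finite sums of step functions $H(x\cdot\omega-t)$, $|\omega|=1$. We determine what is lost when the thresholds are confined to $|t|\le T$ and the number of units is unlimited. For odd $n$, the least error $E_T(f)$ is at most $\sup_{|x|\ge T}|f|$. For even $n$, we prove that $T^nE_T(f)\to\kappa_n|\int f|$, where $\kappa_n>0$ is given by a Chebyshev problem on an interval and $\kappa_2=1/(4\pi^2)$. For Schwartz functions, the limit is the same for every unscaled sigmoid of Ito's class $\Sigma_1$. Two further results hold for step units in even dimensions. If $f$ is nonnegative, radial and supported in the ball of radius $T$, we find $E_T(f)$ exactly. If $f$ is a Schwartz function or has compact support, its first nonzero moment has order $k$, and $M$ units are exempted from the restriction, the least error has order $T^{-n-k}(M+1)^{-(n+1)/(2n)}$ for large $T$, uniformly in $M$.*

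**Keywords**—Three-layered neural network, Heaviside function, Unscaled sigmoid function, Bounded thresholds, Radon transform, Lower bound, Chebyshev approximation.

## 1. INTRODUCTION

Cybenko (1989), Funahashi (1989), and Hornik, Stinchcombe, and White (1989) proved that three-layered networks approximate continuous functions on compact sets. Ito (1991) used the inverse Radon transform to approximate rapidly decreasing continuous functions uniformly on all of $\mathbf R^n$. His units are step or sigmoid functions of $x\cdot\omega-t$, where $\omega$ is a unit vector. Ito (1992) and van Nuland (2024) treated wider classes of activation functions on the whole space.

Ito's weights $\omega$ lie on a sphere, but his thresholds $t$ are unrestricted. We ask whether they can be bounded too. On a compact set this is harmless, since a step unit whose hyperplane misses a ball is constant there. Stinchcombe and White (1990) and Hornik (1993) obtained density on compact sets with bounded parameters for other activation functions.

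On the whole space the parity of $n$ matters. For odd $n$ the Radon inversion formula is local, and a compactly supported function needs only hyperplanes that meet its support (see also Kůrková, Kainen, & Kreinovich, 1997). For even $n$ the formula is not local. The resulting nonuniqueness in interior tomography is classical (Natterer, 1986; Maass, 1992), and it gives a qualitative obstruction by duality. Quantitatively, Ito's weight function is $O(|t|^{-n-1})$, so cutting off his integral at $|t|=T$ costs $O(T^{-n})$. We know of no better earlier upper bound, and of no earlier quantitative lower bound.

Let $E_T(f)$ be the least uniform error on $\mathbf R^n$ of step networks with thresholds in $[-T,T]$. Let $n=2m$, and let $s_n$ be the area of the unit sphere. We prove that, for every rapidly decreasing continuous $f$,

$$\lim_{T\to\infty}T^nE_T(f)=\kappa_n\Big|\int f(x)\,dx\Big|,\qquad \kappa_n=\frac{4\lambda_m}{2^n\pi s_n}. \tag{1.1}$$

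Here $\lambda_m\in[m/(m+1),1]$ is the uniform distance on $[0,\pi]$ from $\sin m\theta$ to

$$V=\operatorname{span}\{1,\ \theta,\ \sin\theta,\ \dots,\ \sin(m-1)\theta\}. \tag{1.2}$$

For example, the error for $e^{-|x|^2}$ is at most $e^{-T^2}$ in $\mathbf R^3$, but it is asymptotic to $1/(4\pi T^2)$ in $\mathbf R^2$. The constant $\kappa_n$ is smaller, by a factor exceeding $2^{n-2}$, than the one obtained by cutting off Ito's integral.

Section 3 treats radial functions in even dimensions. It characterizes the approximable ones by a mean value formula and finds the exact error for nonnegative radial targets supported in the ball of radius $T$. Section 4 proves eqn (1.1), extends it to unscaled sigmoids for Schwartz targets, and counts the remote step units that are needed. In particular, for a nonzero smooth compactly supported target in even dimension, every nonempty open set of hyperplanes missing the convex hull of the support must contain a fixed fraction of the units of a network of optimal size. Section 5 discusses two other activation functions.

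Several tools are borrowed. The kernel of our mean value formula is a balayage kernel of the kind studied by Riesz (1938). Wojtowytsch (2022) used radial averaging for a different extremal problem, in odd dimensions. Our upper bound on the number of units rests on Matoušek (1995), as does that of Ma, Siegel, and Xu (2022). The lower bound uses the familiar device of placing bumps in cells that contain no node. Related lower bounds on the sphere are due to Bourgain, Lindenstrauss, and Milman (1989) and Mao and Xu (2025).

## 2. PRELIMINARIES

Throughout, $n\ge2$ and $\alpha=(n+1)/(2n)$. We write $\|\cdot\|$ for the supremum norm, $B_T$ for the closed ball of radius $T$ about the origin, and $\mu$ for the surface measure on $\mathbf S^{n-1}$. The Schwartz space is $\mathcal S$, the continuous functions of compact support form $C_c$, and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

Let $H$ be the indicator function of $[0,\infty)$. A *network* is a finite sum

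$$F(x)=a_0+\sum_j a_jH(x\cdot\omega^{(j)}-t^{(j)}),\qquad \omega^{(j)}\in\mathbf S^{n-1}. \tag{2.1}$$

Let $E_{T,M}(f)$ be the infimum of $\|f-F\|$ over networks in which at most $M$ thresholds satisfy $|t^{(j)}|>T$. Then $E_T=E_{T,0}$ is a seminorm. It is the distance to the closed space $\mathcal N_T$ generated by the networks with thresholds in $[-T,T]$. With $f_T(x)=f(Tx)$, we have $E_{T,M}(f)=E_{1,M}(f_T)$.

Ito's class $\Sigma_1$ consists of the spherically symmetric probability measures $\sigma$ such that $\hat\sigma\in C^\infty$ and

$$\hat\sigma(\xi)\ge a(1+|\xi|)^{-N}\quad\text{for some } a,N>0. \tag{2.2}$$

The derivatives of $\hat\sigma$ are then bounded, so those of $1/\hat\sigma$ grow at most polynomially. Put $H_\sigma(t)=\int H(t-x\cdot\omega)\,d\sigma(x)$. Replacing $H$ by $H_\sigma$ in eqn (2.1) turns $F$ into $F*\sigma$. We denote by $E_T^\sigma(f)$ the least error of these sigmoid networks when all $|t^{(j)}|\le T$.

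A function $g$ on $\mathbf R\times\mathbf S^{n-1}$ is *antisymmetric* if $g(-t,-\omega)=-g(t,\omega)$. We use two known results. The first is Theorem 3.1 of Ito (1991), together with the explicit inversion formula (2.3) of that paper.

**THEOREM A.** For $f\in\mathcal S$, the function

$$g_f(t,\omega)=\frac1{2(2\pi)^n}\int i\tau|\tau|^{n-1}\hat f(\tau\omega)e^{it\tau}\,d\tau \tag{2.3}$$

is continuous, integrable and antisymmetric, and

$$f(x)=\iint H(x\cdot\omega-t)g_f(t,\omega)\,dt\,d\mu(\omega). \tag{2.4}$$

Suppose that $f$ has compact support and that the hyperplane $x\cdot\omega=t$ misses it. Then $g_f(t,\omega)=0$ for odd $n$, while for even $n$

$$g_f(t,\omega)=b_n\int\frac{f(y)\,dy}{(t-y\cdot\omega)^{n+1}},\qquad b_n=\frac{(-1)^{n/2+1}n!}{(2\pi)^n}. \tag{2.5}$$

For even $n$ and any $f\in C_c$, we use eqn (2.5) to define $g_f$ on the hyperplanes that miss the support. In both cases $g_{f_T}(t,\omega)=Tg_f(Tt,\omega)$.

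**THEOREM B.** Let $\nu$ be a finite signed measure on a Borel set $A\subset\mathbf R\times\mathbf S^{n-1}$, and let $M\ge0$. There is a network $F$ with at most $M$ units, all with parameters in $A$, such that

$$\sup_{x\in\mathbf R^n}\Big|\int H(x\cdot\omega-t)\,d\nu(t,\omega)-F(x)\Big|\le C_n\,|\nu|(A)\,(M+1)^{-\alpha}.$$

Indeed, the sets $\{(t,\omega):x\cdot\omega\ge t\}$, $x\in\mathbf R^n$, cut out $O(N^n)$ subsets of any $N$ points. By Vapnik and Chervonenkis (1971) and Matoušek (1995), such a set system has $\varepsilon$-approximations of size $O(\varepsilon^{-2n/(n+1)})$ for every probability measure. One applies this to the positive and negative parts of $\nu$.

These theorems settle the odd case. If $n$ is odd and $f\in C_c$, approximate $f$ uniformly by smooth functions supported in $\{f\ne0\}$. It follows that $f$ is a uniform limit of networks whose hyperplanes meet its support. Applying this to $(|f|-s)_+\operatorname{sgn}f$ with $s=\sup_{|x|\ge T}|f|$, we get, for bounded continuous $f$,

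$$E_T(f)\le\sup_{|x|\ge T}|f(x)|\qquad(n\text{ odd}). \tag{2.6}$$

**From here to the end of Section 4, $n=2m$ is even.** Put $P_j(\omega)=\int f(y)(y\cdot\omega)^jdy$. The moments of $f$ of order $j$ all vanish exactly when $P_j\equiv0$. The next two lemmas are proved in the Appendix.

**LEMMA 2.1.** Let $f$ belong to $\mathcal S$ or to $C_c$, and suppose that $P_j\equiv0$ for $j<k$. Then, as $|t|\to\infty$, uniformly in $\omega$,

$$g_f(t,\omega)=b_n\binom{n+k}{k}P_k(\omega)\,t^{-n-k-1}+O(|t|^{-n-k-2}).$$

**LEMMA 2.2.** Let $\psi$ be smooth, antisymmetric, and zero for $|t|\ge t_0$. Suppose that its derivatives of each order $j\le2n+1$ are bounded by $A\delta^{-j}$, where $0<\delta\le1$. Then there is a real $\phi\in L^1(\mathbf R^n)$ with $\int\phi=0$ such that

$$\int H(x\cdot\omega-t)\phi(x)\,dx=\psi(t,\omega)\ \text{ for all }(t,\omega),\qquad \|\phi\|_1\le C_{n,t_0}A\,\delta^{-(n+1)/2}.$$

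**LEMMA 2.3.** Let $f\in\mathcal S$, or let $f\in C_c$ vanish outside $B_{T/2}$. Then

$$E_{T,M}(f)\le C_n(M+1)^{-\alpha}\iint_{|t|>T}|g_f|\,dt\,d\mu.$$

*Proof.* For $f\in\mathcal S$, split eqn (2.4) at $|t|=T$. By Theorem B the inner part belongs to $\mathcal N_T$, and the outer part is approximated by $M$ units with the stated error. For $f\in C_c$, mollify. The left side converges by uniform convergence, and the right side by eqn (2.5) and dominated convergence. □

**LEMMA 2.4.** Let $Q$ be a closed cube in a coordinate chart of $\mathbf R\times\mathbf S^{n-1}$, with $Q\cap(-Q)=\emptyset$. Let $f\in\mathcal S$, or let $f\in C_c$ have support missing every hyperplane of $Q$. Suppose that $|g_f|\ge\beta$ on $Q$. If a network $F$ has at most $M$ units in $Q\cup(-Q)$, then

$$\|f-F\|\ge c_Q\,\beta\,(M+1)^{-\alpha},\qquad c_Q>0.$$

*Proof.* Let $L$ be the least integer with $L^n\ge2(M+1)$, and divide $Q$ into $L^n$ equal cubes. At least half of them have interiors containing none of the points $\pm(t^{(j)},\omega^{(j)})$. Place a rescaled copy of a fixed nonnegative smooth bump of height 1 inside each such cube. Extend the sum antisymmetrically to a function $\psi$.

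Lemma 2.2, with $\delta=1/L$, gives $\phi$ with $\|\phi\|_1\le C(M+1)^\alpha$ and $\int F\phi=0$. By eqn (2.4) and Fubini's theorem, $\int f\phi=\iint g_f\psi$. This identity extends to $f\in C_c$ by mollification. Since $g_f$ has constant sign on $Q$, and both $g_f$ and $\psi$ are antisymmetric,

$$c\beta\le\Big|\int(f-F)\phi\Big|\le C(M+1)^\alpha\|f-F\|.\qquad\square$$

For the radial problem we use a variable $w\in(0,\infty)$, always identified with $\theta\in(0,\pi)$ by $w=\tan^2(\theta/2)$. Define

$$J\nu(w)=\frac{\sqrt w}{\pi}\int_0^\infty\frac{\nu(z)\,dz}{\sqrt z\,(w+z)}.$$

The operator $J$ is positive, and

$$J1=1,\qquad J1_{(1,\infty)}=\theta/\pi. \tag{2.7}$$

Suppose that $\nu$ is bounded and has limits at $0$ and $\infty$. The substitution $z=wy$ shows that $J\nu$ extends continuously to $[0,\pi]$, with these limits as its end values.

Let $U$ be the span of $\sin j\theta$, $1\le j\le m-1$. Since $\sin\theta=2\sqrt w/(1+w)$ and $1+\cos\theta=2/(1+w)$,

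$$U=\operatorname{span}\{\sqrt w\,(1+w)^{-j}:1\le j\le m-1\}=\{\sqrt w\,(1+w)^{1-m}q(w):\deg q\le m-2\},$$

where $q$ is a polynomial. For $m=1$ this space is $\{0\}$.

The space $V$ of eqn (1.2) is spanned by $1$, $\theta$ and $U$, and has dimension $m+1$. Derivatives of its elements are polynomials in $\cos\theta$ of degree at most $m-1$. By Rolle's theorem a nonzero element has at most $m$ zeros in $[0,\pi]$, so $V$ is a Haar space. We use two standard consequences (Cheney, 1966):

- The error of a best approximation from $V$ attains its maximum modulus with alternating signs at $m+2$ points, and this property characterizes best approximations.
- On any $m+2$ points there is a functional annihilating $V$. It is unique up to a factor, and its coefficients are nonzero and alternate in sign.

**LEMMA 2.5.** Let $\nu\ge0$ be bounded and not almost everywhere zero on $(0,1)$, and let $u\in U$. Then $J\nu-u$ has at most $m$ zeros in $(0,\pi)$, counted with multiplicity. It has at most $m-1$ if $\nu=0$ on $(1,\infty)$.

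*Proof.* Let $l\ge m-1$. Both $(1+w)^lu/\sqrt w$ and $((1+w)^l-(1-z)^l)/(w+z)$ are polynomials in $w$ of degree less than $l$. Hence

$$\frac{d^l}{dw^l}\Big[\frac{(1+w)^l}{\sqrt w}(J\nu-u)\Big]=\frac{(-1)^l\,l!}{\pi}\int_0^\infty\frac{(1-z)^l\nu(z)}{\sqrt z\,(w+z)^{l+1}}\,dz.$$

In general take $l$ to be the even member of $\{m-1,m\}$. If $\nu=0$ on $(1,\infty)$, take $l=m-1$. In either case the integral is positive, and Rolle's theorem allows at most $l$ zeros. □

## 3. THE EXACT ERROR FOR RADIAL FUNCTIONS

We first describe the radial functions of $\mathcal N_1$. Up to finitely many parameters, their values outside the unit ball are averages of their values inside it and at infinity. This reduces the approximation problem to one in the space $V$.

We regard a radial function $G$ as a function of $r=|x|$. If it is bounded and has a limit $G(\infty)$, put

$$G_{\rm out}(w)=G(\sqrt{1+w}),\qquad G_{\rm in}(z)=\begin{cases}G(\sqrt{1-z}),&0<z\le1,\\ G(\infty),&z>1.\end{cases}$$

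**THEOREM 3.1.** The spherical mean $G$ of any network with thresholds in $[-1,1]$ satisfies

$$G_{\rm out}-JG_{\rm in}\in U. \tag{3.1}$$

Conversely, a continuous radial function that has a finite limit at infinity and satisfies (3.1) belongs to $\mathcal N_1$.

*Proof.* The spherical mean of such a network has the form

$$G(r)=\frac1{s_n}\int p(r\omega_1)\,d\mu(\omega), \tag{3.2}$$

where $p$ is bounded, even, and constant for $|t|>1$. We prove (3.1) for every function of this form. Since $J1=1$, we may assume that the constant is zero. Then $G(\infty)=0$ and, with $c>0$ depending only on $n$,

$$r^{n-2}G(r)=c\int_0^1p(t)(r^2-t^2)_+^{m-3/2}\,dt. \tag{3.3}$$

Call two functions of $w$ *congruent* if their difference is $\sqrt w$ times a polynomial of degree at most $m-2$. For $0<a\le1$, the elementary formula

$$\int_0^a\frac{dz}{\sqrt{z(a-z)}\,(w+z)}=\frac{\pi}{\sqrt{w(a+w)}}$$

gives

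$$(a+w)^{m-3/2}-J\big[(a-z)_+^{m-3/2}\big]=\frac{\sqrt w}\pi\int_0^a\frac{(a+w)^{m-1}-(a-z)^{m-1}}{w+z}\,\frac{dz}{\sqrt{z(a-z)}}.$$

The right side is congruent to zero, with coefficients bounded in $a$. Put $a=1-t^2$ and integrate against $c\,p(t)\,dt$. By eqn (3.3), the function $(1+w)^{m-1}G_{\rm out}$ is congruent to $J[(1-z)^{m-1}G_{\rm in}]$. The latter is congruent to $(1+w)^{m-1}JG_{\rm in}$, because $G_{\rm in}=0$ for $z>1$ and $w+z$ divides $(1+w)^{m-1}-(1-z)^{m-1}$. This proves (3.1).

For the converse, note that the function (3.2) belongs to $\mathcal N_1$ whenever $p$ is also piecewise smooth and continuous at $0$. This follows from Theorem B, because $p(s)=p(-\infty)+\int H(s-t)\,dp(t)$ away from the jumps of $p$.

Let $1\le j\le m-1$, and let $\eta_\delta$ be a smooth probability density supported in $(1-\delta,1)$. In eqn (3.3), take $p(t)=2|t|\,\eta_\delta^{(m-1-j)}(t^2)$. After integration by parts, $G$ is a fixed nonzero multiple of

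$$r^{2-n}\int\eta_\delta(s)(r^2-s)_+^{j-1/2}\,ds.$$

As $\delta\to0$, this tends to $r^{2-n}(r^2-1)_+^{j-1/2}$. The convergence is uniform on compact sets, and all these functions are uniformly $O(1/r)$ at infinity. Hence it is uniform on $\mathbf R^n$. The limits vanish on $B_1$ and span $U$ outside it. Thus every $u\in U$, extended by zero to $B_1$, belongs to $\mathcal N_1$.

Now let $G$ be continuous and satisfy (3.1), and let $\varepsilon>0$. The average (3.2) sends $t^{2j}$ to a positive multiple of $r^{2j}$. So there is an even polynomial whose average is within $\varepsilon$ of $G$ on $B_1$. Let $p$ equal this polynomial on $[-1,1]$ and $G(\infty)$ elsewhere, and let $G'\in\mathcal N_1$ be its average. Then $|G_{\rm in}-G'_{\rm in}|\le\varepsilon$, and

$$G_{\rm out}-G'_{\rm out}=J(G_{\rm in}-G'_{\rm in})+u$$

for some $u\in U$. Hence $\|G-G'-u\|\le\varepsilon$. □

The next proposition turns (3.1) into a lower bound. Its main point is that a certain kernel does not change sign inside the ball.

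**PROPOSITION 3.2.** Let $0=\theta_0<\theta_1<\dots<\theta_{m+1}\le\pi$. Suppose that $\ell(h)=\sum_i\beta_ih(\theta_i)$ annihilates $V$ and that $\sum_i|\beta_i|=1$. Let $I=\{i:0<\theta_i<\pi\}$ and $w_i=\tan^2(\theta_i/2)$, and put

$$K(z)=\sum_{i\in I}\frac{\beta_i\sqrt{w_i}}{\pi\sqrt z\,(w_i+z)}.$$

If $f$ is continuous, vanishes outside $B_1$, and has spherical mean $\bar f$, then

$$E_1(f)\ge|\ell(J\bar f_{\rm in})|=\Big|\int_0^1K\bar f_{\rm in}\,dz\Big|. \tag{3.4}$$

*Proof.* For bounded $\nu$ we have $\sum_{i\in I}\beta_iJ\nu(w_i)=\int_0^\infty K\nu\,dz$. Since $J\bar f_{\rm in}$ vanishes at $0$ and $\pi$, this gives the equality in (3.4).

Put $\beta_\infty=\beta_{m+1}$ if $\theta_{m+1}=\pi$, and $\beta_\infty=0$ otherwise. Applying $\ell$ to $1-\theta/\pi$ and to $\theta/\pi$, and using eqn (2.7), we find

$$\int_0^1K\,dz=-\beta_0,\qquad\int_1^\infty K\,dz=-\beta_\infty.$$

Near $z=1$,

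$$\pi\sqrt z\,K(z)=\sum_{j\ge1}(1-z)^{j-1}\,\ell\big(\sqrt w\,(1+w)^{-j}\big). \tag{3.5}$$

The first $m-1$ terms vanish. So the nonzero rational function $\sqrt zK(z)$, whose numerator has degree at most $|I|-1$, has a zero of order at least $m-1$ at $z=1$.

If $|I|=m$, it has no other zero. If $|I|=m+1$, it has at most one other zero. In that case $\beta_\infty=0$, so $K$ changes sign in $(1,\infty)$, and the other zero lies there. In both cases $K$ has constant sign on $(0,1)$, whence $\int_0^1|K|\,dz=|\beta_0|$.

Let $F$ have thresholds in $[-1,1]$, let $\varepsilon=\|f-F\|$, and let $G$ be the spherical mean of $F$. Then $|\bar f-G|\le\varepsilon$. By (3.1), $\sum_{i\in I}\beta_iG_{\rm out}(w_i)=\int_0^\infty KG_{\rm in}\,dz$. Therefore

$$\int_0^1K\bar f_{\rm in}\,dz=\int_0^1K(\bar f_{\rm in}-G_{\rm in})\,dz+\sum_{i\in I}\beta_iG_{\rm out}(w_i)+\beta_\infty G(\infty).$$

The modulus of the right side is at most $\varepsilon\sum_i|\beta_i|=\varepsilon$. □

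**THEOREM 3.3.** Let $f\ge0$ be continuous and radial, and vanish outside $B_T$. Put $\Phi(0)=\Phi(\pi)=0$ and

$$\Phi(\theta)=\frac2\pi\int_0^1f\Big(\frac{2T\sqrt q}{1+q}\Big)\frac{\sin\theta}{1-2q\cos\theta+q^2}\,dq,\qquad0<\theta<\pi. \tag{3.6}$$

Then

$$E_T(f)=\min_{h\in V}\ \max_{0\le\theta\le\pi}|\Phi(\theta)-h(\theta)|.$$

*Proof.* We may take $T=1$. The substitution $\sqrt z=(1-q)/(1+q)$ shows that $\Phi=Jf_{\rm in}$. Let $D$ be the minimum above. Write the best approximation as

$$h=a(1-\theta/\pi)+b\,\theta/\pi+u,\qquad u\in U,$$

and put $e=\Phi-h$. Since $e(0)=-a$ and $e(\pi)=-b$, we have $|a|,|b|\le D$.

Define a radial function $G$ by $G=f-a$ on $B_1$ and $G_{\rm out}=e$. It is continuous, and $G(\infty)=-b$. By eqn (2.7), $G_{\rm out}-JG_{\rm in}=-u$. Theorem 3.1 gives $G\in\mathcal N_1$, and so $E_1(f)\le\|f-G\|=D$.

For the lower bound we may assume $D>0$, so that $f\not\equiv0$. Let $\theta_0<\dots<\theta_{m+1}$ be alternation points of $e$. We claim that $\theta_0=0$. We have

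$$0\le e+D=J\nu-u,$$

where $\nu=f_{\rm in}+D-a$ on $(0,1]$ and $\nu=D-b$ on $(1,\infty)$. Thus Lemma 2.5 applies. Each interior point with $e=-D$ is a zero of $e+D$ of multiplicity at least two. Suppose that $\theta_0>0$.

- If $\theta_{m+1}=\pi$ and $e(\pi)=-D$, then $b=D$. There are $\lceil m/2\rceil$ interior alternation points with $e=-D$. They give at least $m$ zeros, whereas Lemma 2.5 allows $m-1$.
- Otherwise all alternation points with $e=-D$ are interior, and there are at least $\lfloor(m+2)/2\rfloor$ of them. They give at least $m+1$ zeros, whereas Lemma 2.5 allows $m$.

This proves the claim. The normalized functional $\ell$ on these points satisfies $|\ell(\Phi)|=|\ell(e)|=D$. Proposition 3.2 gives $E_1(f)\ge D$. □

The following inequality requires neither radial symmetry nor large $T$. Theorem 4.1 will show that its constant is the best possible.

**COROLLARY 3.4.** If $f\ge0$ is continuous and vanishes outside $B_T$, then

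$$E_T(f)\ge\kappa_nT^{-n}\int f(x)\,dx.$$

*Proof.* Take $T=1$. The error of the best approximation to $\sin m\theta$ from $V$ has as its derivative a polynomial of degree $m$ in $\cos\theta$. It therefore has at most $m$ interior extrema, and its $m+2$ alternation points include $0$ and $\pi$. Let $\ell$ be the normalized functional on these points, so that $|\ell(\sin m\theta)|=\lambda_m$.

Here $|I|=m$, and the proof of Proposition 3.2 shows that

$$K(z)=\frac{C(1-z)^{m-1}}{\sqrt z\,\prod_{i\in I}(w_i+z)}.$$

Hence $|K(z)|(1-z)^{1-m}$ decreases on $(0,1)$. The function $\sqrt w(1+w)^{-m}=2^{-m}\sin\theta\,(1+\cos\theta)^{m-1}$ differs from $2^{1-n}\sin m\theta$ by an element of $U$. So eqn (3.5) gives

$$|K(z)|\ge\pi^{-1}2^{1-n}\lambda_m(1-z)^{m-1},\qquad0<z<1.$$

Finally, $\int_0^1(1-z)^{m-1}\bar f_{\rm in}\,dz=(2/s_n)\int f\,dx$. Apply (3.4). □

*Example 3.1.* Clearly $\lambda_m\le1$. The functional

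$$h\mapsto\sum_{i=1}^m(-1)^{i-1}h\Big(\frac{(2i-1)\pi}{2m}\Big)-\frac12h(0)+\frac{(-1)^m}2h(\pi)$$

annihilates $V$, by the discrete orthogonality of sines. It has norm $m+1$ and takes the value $m$ at $\sin m\theta$. Hence $\lambda_m\ge m/(m+1)$.

For $m=1$ the best approximation is the constant $1/2$. For $m=2$, let $x_0=4.4934\ldots$ be the first positive root of $\tan x=x$. The function $\sin2\theta-(2\theta-\pi)\cos x_0$ equioscillates at $0$, $\pi-x_0/2$, $x_0/2$ and $\pi$, with modulus $\pi|\cos x_0|$. Thus

$$\kappa_2=\frac1{4\pi^2},\qquad\kappa_4=\frac{|\cos x_0|}{8\pi^2}.$$

*Example 3.2.* Let $n=2$. Since $\Phi\ge0$ vanishes at both ends, Theorem 3.3 gives $E_T(f)=\frac12\max\Phi$. For the indicator function of $B_R$, $R\le T$, the integral (3.6) equals $-\frac2\pi\arg(1-q_0e^{i\theta})$, where

$$q_0=\frac{T-\sqrt{T^2-R^2}}{T+\sqrt{T^2-R^2}}.$$

By monotone convergence, the supremum of $E_T(f)$ over continuous radial $f$ with $0\le f\le1$ and support in $B_R$ is $\pi^{-1}\arcsin q_0$. For $R=T$ this equals $1/2$. In the worst case, then, all the lines that meet the disc together do no better than the constant function $1/2$. In odd dimensions the corresponding error is zero.

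## 4. THE ERROR FOR GENERAL FUNCTIONS

We now remove the assumptions of symmetry and sign. The first theorem covers every rapidly decreasing continuous function.

**THEOREM 4.1.** Let $f$ be continuous and integrable, with $|x|^nf(x)\to0$ at infinity. Then eqn (1.1) holds.

*Proof.* First let $f_0\in C_c$ be radial and nonnegative, with integral 1. In eqn (3.6) only values $q=O(T^{-2})$ contribute, and

$$\frac{\sin\theta}{1-2q\cos\theta+q^2}=\sum_{j\ge1}q^{j-1}\sin j\theta.$$

The terms with $j<m$ lie in $V$. Those with $j>m$ contribute $O(T^{-n-2})$. For $j=m$, put $r=2\sqrt q/(1+q)$, so that $q^{m-1}dq=2^{1-n}r^{n-1}(1+O(r^2))\,dr$. The coefficient of $\sin m\theta$ is then

$$\frac2\pi\,2^{1-n}\int_0^1f_0(Tr)\,r^{n-1}(1+O(r^2))\,dr=\frac{4}{\pi s_n(2T)^n}+O(T^{-n-2}).$$

Theorem 3.3 gives $T^nE_T(f_0)\to\kappa_n$.

Since $E_T$ is a seminorm, it remains to show that $T^nE_T(h)\to0$ for $h=f-(\int f)f_0$. Let $0\le\chi\le1$ be continuous, equal to 1 on $B_{1/4}$ and zero outside $B_{1/2}$. Put $\tilde h(y)=\chi(y/T)h(y)$. Then $\|h-\tilde h\|=o(T^{-n})$. For $|t|>T$ and $|y|\le T/2$,

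$$|(t-y\cdot\omega)^{-n-1}-t^{-n-1}|\le C|y|\,|t|^{-n-2}.$$

Lemma 2.3 and eqn (2.5) therefore give

$$T^nE_T(\tilde h)\le C\Big|\int\tilde h\,dy\Big|+C\int_{|y|\le T/2}\frac{|y|}T|h(y)|\,dy.$$

Both terms tend to zero by dominated convergence, because $\int h=0$. □

*Remark 4.1.* Let $f\in\mathcal S$ and $\int f\ne0$. By Lemma 2.1, the part $|t|>T$ of the integral (2.4) has modulus $(1+o(1))|b_n|s_nT^{-n}|\int f|/n$ at the origin. Its limit at infinity along any ray is $O(T^{-n-1})$. Discarding this part and adding the best constant thus leaves an error that is asymptotically at least

$$\frac{\pi\,(n-1)!}{2\lambda_m\,((m-1)!)^2}$$

times $E_T(f)$. This ratio is $\pi$ for $n=2$, and it always exceeds $2^{n-2}$. An optimal network must readjust the units that are kept.

The next theorem treats vanishing moments. It also shows how much is gained by admitting some large thresholds.

**THEOREM 4.2.** Let $f$ belong to $\mathcal S$ or to $C_c$. Suppose that some moment of $f$ is nonzero, and let $k$ be the least order of such a moment. There are positive $c,C,T_0$, depending on $f$, such that

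$$c\,T^{-n-k}(M+1)^{-\alpha}\le E_{T,M}(f)\le C\,T^{-n-k}(M+1)^{-\alpha}$$

for all $T\ge T_0$ and $M\ge0$. Moreover, $T^{n+k}E_T(f)$ converges to a positive limit.

*Proof.* The upper bound follows from Lemmas 2.1 and 2.3. For the lower bound, put $h_T=T^{n+k}f_T$. By Lemma 2.1, for large $T$ and $|t|\ge1$,

$$g_{h_T}(t,\omega)=b_n\binom{n+k}kP_k(\omega)\,t^{-n-k-1}+O(T^{-1}|t|^{-n-k-2}). \tag{4.1}$$

Choose a cube $Q\subset(1,2)\times\mathbf S^{n-1}$ on which $P_k$ does not vanish. For large $T$, the function $|g_{h_T}|$ is bounded below on $Q$ by a positive constant. Lemma 2.4 gives

$$T^{n+k}E_{T,M}(f)=E_{1,M}(h_T)\ge c(M+1)^{-\alpha}.$$

Finally, Lemma 2.3 and eqn (4.1) show that

$$|E_1(h_T)-E_1(h_{T'})|\le E_1(h_T-h_{T'})=O(1/T+1/T').$$

So the limit exists, and it is positive by the lower bound. □

Every nonzero $f\in C_c$ has a nonzero moment, by the Weierstrass theorem. For such functions, the need for remote units can be localized.

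**COROLLARY 4.3.** Let $0\ne f\in C_c$. Let $\Omega$ be a nonempty open set of hyperplanes that miss the convex hull of the support of $f$. There is $c>0$ such that every network with $\|f-F\|\le\varepsilon$ has at least $c\,\varepsilon^{-2n/(n+1)}-1$ units whose hyperplanes lie in $\Omega$.

*Proof.* The hyperplanes missing the convex hull are parametrized by the connected open set

$$\{(t,\omega):t>y\cdot\omega\text{ for all }y\in\operatorname{supp}f\}.$$

On this set $g_f$ is real analytic by eqn (2.5). It is not identically zero, by Lemma 2.1. Hence $\Omega$ contains a cube on which $g_f$ does not vanish. Apply Lemma 2.4. □

If $f$ is also smooth, Theorems A and B achieve the error $\varepsilon$ with $O(\varepsilon^{-2n/(n+1)})$ units in all. For small $\varepsilon$, a fixed fraction of the units of any network of that size must therefore lie in $\Omega$, however small and remote $\Omega$ may be.

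**COROLLARY 4.4.** Let $\sigma\in\Sigma_1$ and $f\in\mathcal S$. Then eqn (1.1) holds with $E_T^\sigma$ in place of $E_T$. If some moment of $f$ is nonzero, then $E_T^\sigma(f)/E_T(f)\to1$.

*Proof.* Define $v\in\mathcal S$ by $\hat v=\hat f/\hat\sigma$. Since $f=v*\sigma$, we have $E_T^\sigma(f)\le E_T(v)$. If all moments of $f$ vanish, then $\int v=0$ and Theorem 4.1 finishes the proof.

Otherwise let $k$ be as in Theorem 4.2, and put $\Lambda=\lim T^{n+k}E_T(f)>0$. Since $\hat\sigma(0)=1$, the moments of $v-f$ vanish up to order $k$. Lemmas 2.1 and 2.3 give $E_T(v-f)=O(T^{-n-k-1})$. Hence $\limsup T^{n+k}E_T^\sigma(f)\le\Lambda$.

For the reverse inequality, let $\rho$ be a smooth probability density supported in $B_1$, and put $\rho_s(x)=s^{-n}\rho(x/s)$. Define $\eta_s\in\mathcal S$ by $\hat\eta_s=\hat\rho_s/\hat\sigma$. The derivatives of $1/\hat\sigma$ grow at most polynomially, so $\hat\rho(\xi)/\hat\sigma(\xi/s)\to\hat\rho(\xi)$ in $\mathcal S$ as $s\to\infty$. It follows that $\|\eta_s\|_1\to1$.

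If $F$ has thresholds in $[-T,T]$, then $(F*\sigma)*\eta_s=F*\rho_s$, which belongs to $\mathcal N_{T+s}$ by Theorem B. Therefore

$$E_{T+s}(f*\eta_s)\le\|\eta_s\|_1\,E_T^\sigma(f).$$

For fixed $s$, the moments of $f*\eta_s-f$ vanish up to order $k$. So $T^{n+k}$ times the left side tends to $\Lambda$. Let $T\to\infty$ and then $s\to\infty$. This proves that the ratio tends to 1, and Theorem 4.1 gives eqn (1.1). □

For comparison, in odd dimensions the inequality $E_T^\sigma(f)\le E_T(v)$ and eqn (2.6) show that $E_T^\sigma(f)$ decreases faster than every power of $T$ when $f\in\mathcal S$.

## 5. OTHER EXAMPLES

The first example below carries the results on $E_T$ over to rectified linear units. The second shows that condition (2.2) cannot be dropped. In both, $n\ge2$ is arbitrary and $f$ is continuous and vanishes at infinity.

*Example 5.1.* If $H(s)$ is replaced by $s_+$ in eqn (2.1), the least error with thresholds in $[-T,T]$ is still exactly $E_T(f)$.

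To see this, write $(s-t)_+=s_+-\int_0^tH(s-p)\,dp$. Any such rectified network is then the sum of a positively homogeneous function and an element of $\mathcal N_T$. If the network is bounded, the homogeneous part is zero. Its error is therefore at least $E_T(f)$.

Conversely, let $F$ be a step network with thresholds in $[-T,T]$. Take $\lambda>1$ close to 1, and convolve $F(\lambda x)$ with $\rho_s$ for a small $s<T-T/\lambda$. The error increases arbitrarily little, because $\|f_\lambda-f\|\to0$ as $\lambda\to1$ and $f$ is uniformly continuous. The result is a finite sum of continuous functions of $x\cdot\omega^{(j)}$, each constant on both sides of $[-T,T]$. Piecewise linear interpolation approximates these functions uniformly by rectified units with thresholds in $[-T,T]$. □

*Example 5.2.* Let $\sigma$ be the standard Gaussian measure. It satisfies all the conditions defining $\Sigma_1$ except (2.2). Then $E_T^\sigma(f)=0$ for every $T>0$.

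We use the analyticity argument familiar from Stinchcombe and White (1990). The map $t\mapsto H_\sigma(\cdot-t)$ is entire, with values in the bounded continuous functions on $\mathbf R$. A continuous functional that vanishes on the shifts with $|t|\le T$ therefore vanishes on all shifts. By the Hahn–Banach theorem, restricting the thresholds has no effect.

If $\hat f$ is smooth and compactly supported, then $f=v*\sigma$ with $v\in\mathcal S$, and Theorems A and B show that $f$ is approximable. Such functions are dense among the continuous functions vanishing at infinity. □

## 6. SUMMARY

1. In odd dimensions, confining the thresholds of step units to $[-T,T]$ costs at most $\sup_{|x|\ge T}|f|$. The items below concern even dimensions.
2. Approximable radial functions are characterized by a mean value formula (Theorem 3.1). For nonnegative radial continuous $f$ supported in $B_T$, the error is exactly that of a Chebyshev problem of dimension $n/2+1$ (Theorem 3.3).
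3. Every nonnegative continuous $f$ supported in $B_T$ has $E_T(f)\ge\kappa_nT^{-n}\int f$ (Corollary 3.4). Every rapidly decreasing continuous $f$ has $T^nE_T(f)\to\kappa_n|\int f|$ (Theorem 4.1).
4. For $f$ in $\mathcal S$ or $C_c$ with first nonzero moment of order $k$, admitting $M$ unrestricted step units gives the order $T^{-n-k}(M+1)^{-(n+1)/(2n)}$ for large $T$ (Theorem 4.2). For $k\ge1$, the limit of $T^{n+k}E_T(f)$ exists but is not evaluated here.
5. For nonzero $f\in C_c$, no nonempty open set of hyperplanes missing the convex hull of the support can be omitted (Corollary 4.3).
6. For Schwartz targets, the asymptotics of $E_T$ are shared by every unscaled sigmoid of class $\Sigma_1$ (Corollary 4.4), but not by the Gaussian sigmoid (Example 5.2).

## REFERENCES

Bourgain, J., Lindenstrauss, J., & Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Mathematica*, **162**, 73–141.

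Cheney, E. W. (1966). *Introduction to Approximation Theory*. New York: McGraw-Hill.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, **2**, 303–314.

Funahashi, K. (1989). On the approximate realization of continuous mappings by neural networks. *Neural Networks*, **2**, 183–192.

Hornik, K. (1993). Some new results on neural network approximation. *Neural Networks*, **6**, 1069–1072.

Hornik, K., Stinchcombe, M., & White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks*, **2**, 359–366.

Ito, Y. (1991). Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks*, **4**, 385–394.

Ito, Y. (1992). Approximation of continuous functions on $\mathbf R^d$ by linear combinations of shifted rotations of a sigmoid function with and without scaling. *Neural Networks*, **5**, 105–115.

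Kůrková, V., Kainen, P. C., & Kreinovich, V. (1997). Estimates of the number of hidden units and variation with respect to half-spaces. *Neural Networks*, **10**, 1061–1068.

Ma, L., Siegel, J. W., & Xu, J. (2022). Uniform approximation rates and metric entropy of shallow neural networks. *Research in the Mathematical Sciences*, **9**, 46.

Maass, P. (1992). The interior Radon transform. *SIAM Journal on Applied Mathematics*, **52**, 710–724.

Mao, T., & Xu, J. (2025). Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, **13**, 593–601.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Stuttgart: Teubner.

Riesz, M. (1938). Intégrales de Riemann–Liouville et potentiels. *Acta Scientiarum Mathematicarum (Szeged)*, **9**, 1–42.

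Solmon, D. C. (1987). Asymptotic formulas for the dual Radon transform and applications. *Mathematische Zeitschrift*, **195**, 321–343.

Stinchcombe, M., & White, H. (1990). Approximating and learning unknown mappings using multilayer feedforward networks with bounded weights. *Proceedings of the IJCNN*, **3**, 7–16.

van Nuland, T. D. H. (2024). Noncompact uniform universal approximation. *Neural Networks*, **173**, 106181.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, **16**, 264–280.

Wojtowytsch, S. (2022). Optimal bump functions for shallow ReLU networks: Weight decay, depth separation and the curse of dimensionality. arXiv:2209.01173.

## APPENDIX

*Proof of Lemma 2.1.* For $|y|\le|t|/2$, Taylor's formula gives

$$(t-y\cdot\omega)^{-n-1}=\sum_{j=0}^k\binom{n+j}j\frac{(y\cdot\omega)^j}{t^{n+1+j}}+O\big(|y|^{k+1}|t|^{-n-k-2}\big).$$

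For $f\in C_c$, insert this in eqn (2.5).

For $f\in\mathcal S$, let $\chi$ be smooth, supported in $B_{1/2}$, and equal to 1 near the origin. Split $f$ into $\chi(y/|t|)f(y)$ and a remainder. Every Schwartz seminorm of the remainder is $O(|t|^{-N})$ for every $N$. Hence so are its moments and, by eqn (2.3), its contribution to $g_f$. Apply eqn (2.5) and the expansion above to the first part. □

*Proof of Lemma 2.2.* Functions with prescribed Radon data that need not satisfy the moment conditions were studied by Solmon (1987). We give a direct proof of the estimate we need, taking $A=1$.

Let $\tilde\psi(\tau,\omega)$ be the Fourier transform of $\psi$ in $t$. By antisymmetry, the formula

$$\Psi(\tau\omega)=-i\tau\,\tilde\psi(\tau,\omega)$$

defines a function on $\mathbf R^n$ with $\Psi(0)=0$ and $\Psi(-\xi)=\overline{\Psi(\xi)}$. Use a smooth radial dyadic partition of unity to write $\Psi=\sum_\lambda\Psi_\lambda$. Here $\lambda$ runs over the powers $2^j$, $j\in\mathbf Z$, and $\Psi_\lambda$ is supported in $\lambda/2\le|\xi|\le2\lambda$. Put

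$$R=\max\{1,(\lambda\delta)^{-1}\},\qquad\gamma=\min\{1,(\lambda\delta)^{-n-1}\}.$$

In polar coordinates $\partial_{\xi_j}=\omega_j\partial_\tau+\tau^{-1}X_j$, where the $X_j$ are smooth vector fields on the sphere. Let $X^b$ denote any product of $b$ of them. Apply Plancherel's theorem in $t$ to $t^aX^b\psi$ and to its $(n+1)$st derivative in $t$. For $a+b\le n$ this gives

$$\int_{\mathbf S^{n-1}}\int_{\lambda/2}^{2\lambda}|\partial_\tau^aX^b\tilde\psi|^2\,d\tau\,d\mu\le C\delta^{-2b}\gamma^2.$$

For a multi-index $\beta$ with $|\beta|\le n$, the function $|\partial^\beta\Psi_\lambda|$ is bounded by a sum of terms $C\lambda^{1-|\beta|+a}|\partial_\tau^aX^b\tilde\psi|$ with $a+b\le|\beta|$. Since $\lambda^{-|\beta|+a}\delta^{-b}\le R^{|\beta|}$, we obtain

$$\|\partial^\beta\Psi_\lambda\|_2\le C\lambda^{(n+1)/2}R^{|\beta|}\gamma.$$

Let $\hat\phi_\lambda=\Psi_\lambda$. The Cauchy–Schwarz inequality with the weight $(1+|x|/R)^n$ gives

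$$\|\phi_\lambda\|_1\le CR^{n/2}\sum_{|\beta|\le n}R^{-|\beta|}\|\partial^\beta\Psi_\lambda\|_2\le CR^{n/2}\lambda^{(n+1)/2}\gamma.$$

The last expression is $C\delta^{-n/2}\lambda^{1/2}$ for $\lambda\le1/\delta$, and $C\delta^{-n-1}\lambda^{-(n+1)/2}$ for $\lambda>1/\delta$. Summing the two geometric series, we find that $\phi=\sum_\lambda\phi_\lambda$ is a real integrable function with $\hat\phi=\Psi$ and $\|\phi\|_1\le C\delta^{-(n+1)/2}$. In particular $\int\phi=0$.

For every $\omega$, the image of $\phi\,dx$ under $x\mapsto x\cdot\omega$ has Fourier transform $-i\tau\tilde\psi(\tau,\omega)$. It therefore has density $-\partial_t\psi(\cdot,\omega)$. Integrating this density over $[t,\infty)$ gives $\psi(t,\omega)$. □
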